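# Economies of Scale via Interleaved Regional Fulfillment in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a fulfillment network into regions can speed up greedy order assignment, but it appears to give up the pooling of capacity that makes a large network valuable. We study this tradeoff for $k$ identical fulfillment centers in a square of area $\Theta(k)$. Orders are Poisson, with a known density bounded above and below. Each center processes $\mu\ge1$ orders per unit time, and utilization is $1-\varepsilon$.

Suppose that demand can be balanced by shipments of bounded length. If $\mu\ge\ln^2k$, we construct a constant number of interleaved regions in which greedy fulfillment has mean delay $O(1+1/(\varepsilon\mu k))$. This is within a constant factor of the best routing policy of any kind, for every $k$ and $\varepsilon$. For smaller $\mu$, polylogarithmically many regions give a polylogarithmic factor. In contrast, the best geographically compact regions have worst-case delay $\Theta(1+(\varepsilon\mu)^{-1/3}+1/(\varepsilon\mu k))$. A polynomial gap remains for uniform demand and randomly placed centers when $1/k\le\varepsilon\mu\le k^{-\Omega(1)}$.

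## 1 Introduction

An e-retailer with many fulfillment centers (FCs) has a good reason to run them as one system. Orders fluctuate, and a large network can absorb a burst in one place with spare capacity from another. Yet Amazon became faster after dividing its network into regions [SAA+26].

Hathcock, Ravi and Sinha [HRS26] explained the gain with a static model. Each order greedily chooses the FC with the least travel time plus backlog. Backlogs must then grow until they push demand away from overloaded areas, and region boundaries can do the same job without making anyone wait. In that model, however, there are no fluctuations to pool. With unit demands, the best design puts every FC in a region of its own. The model therefore does not say what regionalization costs, and [HRS26] close by asking how regional solutions behave in the underlying dynamical system.

**Random Orders:** We keep the greedy rule and the notion of delay from [HRS26], and let orders arrive at random. Backlog now has two sources. Large regions build it up to move demand across space, and small regions build it up because they cannot absorb bursts.

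For example, place $k$ FCs on a unit grid, each processing $\ln^2k$ orders per unit time. Let the spare capacity of the whole network equal that of one FC, and consider demand that can be balanced by shipments of length $O(1)$. A single national region has worst-case delay $\Theta(\sqrt k)$. One region per FC gives $\Theta(k/\log^2k)$. Square regions of the best size improve on both, with worst-case delay $\Theta((k/\log^2k)^{1/3})$. It is natural to think that choosing this size is all that one can do.

**Interleaved Regions:** In fact, $O(1)$ regions achieve delay $O(1)$ in this example. Each region is a sparse set of FCs spread over the entire country.

To see the idea, take two FCs with demand spread evenly on the segment between them. The point of indifference moves in proportion to the difference of their backlogs. Work therefore flows between the two FCs as current flows through a resistor. We design each region so that its FCs are evenly loaded when their backlogs are equal, and so that neighboring FCs are joined by such resistors. No backlog is then needed to correct an imbalance. Bursts spread through the whole region, because the effective resistance of a planar grid is only logarithmic.

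### 1.1 Contributions

All results about network design concern identical FCs in a square, with demand density bounded above and below.

Our main theorem converts any balanced assignment of territories to FCs into a regionalization. Suppose that the territories have bounded radius and that each FC processes at least $\ln^2k$ orders per unit time. Then the number of regions is constant, and the delay is within a constant factor of that of every routing policy. The constants do not depend on the size or utilization of the network. The greedy rule is unchanged, and all of the design goes into one static partition.

For networks with bounded territories, we then determine the worst-case delay of three conventional designs: one region, one region per FC, and the best partition into compact regions. Compact regions obey a cube-root law, however the FCs are allocated to them.

Finally, we show that the failure of compact regions does not need an adversarial instance. With uniform demand, randomly placed FCs and polynomially small spare throughput per FC, every compact regionalization has polynomial delay. Interleaved regions remain within a polylogarithmic factor of optimal.

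### 1.2 Related Work

The closest work is [HRS26]. It identifies static equilibrium backlogs with dual variables of the assignment problem. For unit demands and capacities in fixed Euclidean dimension, it obtains a constant approximation with a number of regions logarithmic in the aspect ratio. We borrow its idea of forming a region from well-separated pieces. There the separation stops the pieces from interacting, whereas we need them to interact in a prescribed way. Grover, Si and Toriello [GST25] give an optimization model for designing contiguous regions. Paganini and Ferragut [PF24] study fluid dynamics for customers who minimize travel plus waiting time.

Pooling by load balancing in heavy traffic goes back to Foschini and Salz [FS78]. He, Yang and Yu [HYY25] obtain it for remote stations using a randomized routing policy. Limited flexibility is known to capture much of the value of pooling [JG95, TX17]. In our setting the flexibility has to come from disjoint regions and the greedy rule.

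Our analysis is related to load balancing on graphs. Effective resistance controls dynamic averaging [BHH+23, Kra26]. Okechukwu [Oke26, §8] analyzes a smoothed allocation rule with linear drift, using a stopped linear process and the Laplacian pseudoinverse. The noise estimate in our Theorem 3.3 is of the same kind. Subtracting the linear noise and then applying a maximum principle is familiar from stochastic heat equations with reflection [NP92]. We add a queueing bound that keeps the full pooling term, and a geometric construction that makes the greedy rule itself respond linearly. The result on random placements uses known bounds for planar matching [AKT84, LS89, HMO21].

## 2 Preliminaries and Problem Statement

**Networks and Delay.** Fix a constant $A\ge1$, on which all implicit constants may depend. A *network* consists of a square $Q=[0,N]^2$, a set $\mathcal F$ of $k\ge3$ FCs in $Q$, and a demand density $\rho:Q\to[1/A,A]$. We write $\rho(E)=\int_E\rho$. Each FC has capacity one, and
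$$\rho(Q)=(1-\varepsilon)k,\qquad 0<\varepsilon\le 1/2 .$$
Thus $k=\Theta(N^2)$. Travel time is Euclidean distance.

Orders arrive as a Poisson process in space and time with intensity $\mu\rho$, where $\mu\ge1$. Each FC processes its orders in sequence, taking time $1/\mu$ for each. Its *backlog* $\beta_j$ starts at zero, rises by $1/\mu$ when it receives an order, and falls at unit rate while positive. An order at $x$ that is sent to $j$ has delay $|x-j|+\beta_j$, where $\beta_j$ is the backlog it finds.

A *policy* is any rule that sends each order to an FC on arrival. Its *delay* is the limit superior, as $t\to\infty$, of the expected total delay of the orders in $[0,t]$ divided by their expected number. We write
$$P=\frac1{\varepsilon\mu k}.$$
This is the order of the wait if all FCs were merged into a single fast one.

**Definition 2.1.** A *plan* is a partition of $Q$ into territories $(Q_j)_{j\in\mathcal F}$ with $\rho(Q_j)=1-\varepsilon$. It has *radius* $\Delta\ge1$ if every $Q_j$ lies within distance $\Delta$ of $j$. Its *cost* is the mean travel time $\rho(Q)^{-1}\sum_j\int_{Q_j}|x-j|\rho(x)\,dx$, which is at most $\Delta$.

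Every network has a plan. The least radius measures how far supply is from demand.

**Regionalized Solutions.**

**Definition 2.2.** A *regionalization* partitions $Q$ into measurable demand sets, partitions $\mathcal F$ into equally many parts, and pairs them into regions. An order at $x$ goes to the FC of its region that minimizes $|x-j|+\beta_j$, with ties broken by a fixed ordering. We denote this minimum by $\delta(x)$.

**Definition 2.3.** A regionalization is *$\alpha$-compact* if each demand set contains an open disk whose radius is $1/\alpha$ times the diameter of the set. The FCs of a region may lie anywhere.

For a process $X$, let $\langle X\rangle=\frac1t\int_0^t\mathbb E X(u)\,du$, suppressing the horizon $t$. Since arrivals are Poisson, a regionalization has delay $\limsup_t\langle\int\delta\rho\rangle/\rho(Q)$. We often use the following drift argument: if $\Phi\ge0$ has expected rate of change at most $X$, then $\langle X\rangle\ge-\Phi(0)/t$.

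**Problem Statements and Results.** We ask how close a regionalization can come to the best policy. Section 3 gives the benchmark.

**Proposition 2.4.** In every network, every policy has delay $\Omega(1+P)$.

In Section 4 we prove our main theorem.

**Theorem 2.5.** Consider a network with a plan of radius $\Delta$. Let $\Lambda=\ln(k\mu)$ and $S=\max\{\Delta,\Lambda^2/\mu\}$. There is a regionalization with $O(S^2)$ regions whose delay is at most
$$\operatorname{cost}(\text{plan})+O\!\left(\Lambda\sqrt{S/\mu}+S^2P\right).$$

Since $\Lambda\sqrt{S/\mu}\le S$ and $\Lambda^2/\mu=O(1+\ln^2k/\mu)$, the two statements give the following.

**Corollary 2.6.** Suppose that a network has a plan of radius $O(1)$. If $\mu\ge\ln^2k$, then $O(1)$ regions achieve delay $O(1+P)$, which is within a constant factor of every policy. For any $\mu\ge1$, $O(\log^4k)$ regions come within a factor $O(\log^4k)$.

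In Section 5 we compare this with conventional designs.

**Theorem 2.7.** Fix $A\ge3$, $\Delta\ge61$ and $\alpha\ge8$. Let $k$ be a perfect square, $0<\varepsilon\le1/2$ and $\mu\ge1$. In the worst case over networks with a plan of radius $\Delta$, the best delay in each class is as follows, with constants depending on $A,\Delta,\alpha$.

| Class of regionalization | Worst-case delay |
|---|---|
| One region | $\Theta(\min\{\sqrt k,1/\varepsilon\}+P)$ |
| One FC per region | $\Theta(1+1/(\varepsilon\mu))$ |
| $\alpha$-compact, any number of regions | $\Theta(1+(\varepsilon\mu)^{-1/3}+P)$ |
| Unrestricted, when $\mu\ge\ln^2k$ | $\Theta(1+P)$ |

**Theorem 2.8.** Fix $\alpha\ge1$ and $\theta>0$. Let the FCs be a Poisson process of intensity one in $[0,N]^2$, let $\rho$ be the constant $(1-\varepsilon)k/N^2$, and suppose $\varepsilon\mu\le N^{-\theta}$. There is $c=c(\alpha,\theta)>0$ such that, with probability tending to one as $N\to\infty$:

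1. every $\alpha$-compact regionalization has delay at least $N^c$;
2. some regionalization with $O(\log^4N)$ regions has delay $O(\log^2N+P\log^4N)$.

## 3 Backlogs under Random Orders

### 3.1 Two Elementary Bounds

We first record the limit on what pooling can achieve.

**Lemma 3.1.** Suppose $m$ FCs serve a demand set of mass $d>0$, under any policy. If $d<m$, the long-run mean backlog found by an order is at least $\frac1{2\mu(m-d)}-\frac1{2\mu}$. If $d\ge m$, it is infinite. Both statements hold for the limit inferior.

*Proof.* The total backlog falls at rate at most $m$. It therefore dominates a single queue that has the same arrivals and drains at rate $m$. By the Pollaczek–Khinchine formula, the mean content of that queue tends to $d/(2\mu(m-d))$, or to infinity if $d\ge m$. An order that finds backlog $w$ contributes at most $w/\mu+1/(2\mu^2)$ to the time integral of the total backlog. Orders arrive at rate $\mu d$, and the claim follows. ∎

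*Proof of Proposition 2.4.* The demand within distance $1/(2\sqrt{\pi A})$ of some FC is at most $k/4\le\rho(Q)/2$. Hence the mean travel time is $\Omega(1)$. By Lemma 3.1, the delay is also at least $(P-1)/2$. ∎

The greedy rule attains the pooling bound up to the diameter of the region.

**Lemma 3.2.** Suppose a region has $m$ FCs and demand $(1-\varepsilon)m$, all inside a set of diameter $D$. Its orders have mean delay at most $2D+1/\mu+1/(2\varepsilon\mu m)$.

*Proof.* FC $j$ receives an order only when $\beta_j\le\beta_i+D$ for every $i$ in the region. So $\beta_j\le\beta_i+D+1/\mu$ at all times. Let $W=\sum_j\beta_j$ and $W_0=m(D+1/\mu)$. When $W>W_0$, no FC is idle. Hence $(W-W_0)_+^2$ has drift at most $-2\varepsilon m(W-W_0)_++m/\mu$, which gives $\langle W\rangle\le W_0+1/(2\varepsilon\mu)$. Finally, $\delta(x)\le D+W/m$. ∎

### 3.2 Regions with Linear Response

We now replace the diameter by a quantity that can be much smaller. Fix a region with $m$ FCs. For $z\in\mathbb R^m$, let $\lambda_j(z)$ be the mass of the region's demand that chooses $j$ when minimizing $|x-j|+z_j$. Raising the backlog of $j$ relative to all the others cannot attract orders to $j$. That is,
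$$\text{if } j \text{ maximizes } w_i-z_i \text{ over } i,\quad\text{then }\lambda_j(w)\le\lambda_j(z).\tag{1}$$

**Theorem 3.3.** Let $L$ be the Laplacian of a connected weighted graph on the FCs of the region, with all effective resistances at most $R$. Suppose that $\varepsilon_0\in(0,1]$ and $h>0$ satisfy
$$\lambda_j(z)\le1-\varepsilon_0-(Lz)_j\quad\text{for all } j\text{ and all } z\in[-2h,2h]^m,\tag{2}$$
$$\mu h\ge8,\qquad \mu h^2\ge72\,(R+h)\ln(\mu hm/\varepsilon_0).\tag{3}$$
Then, for every horizon,
$$\Big\langle\max_j\beta_j\Big\rangle\le12h+\frac2{\varepsilon_0\mu m}.$$

The backlogs themselves may leave the cube in (2). We will apply (2) only to an auxiliary process that records the recent noise.

*Proof.* Applying (2) to $z$ and $-z$, and using $\lambda_j\ge0$, gives $|(Lz)_j|\le1$. Hence $\lambda_j(z)\le2$ throughout the cube.

Call an order *counted* if it goes to an FC $j$ that has $\lambda_j(\beta)\le2$ just before the order arrives. Put $a_j=\lambda_j(\beta)\mathbf 1\{\lambda_j(\beta)\le2\}$ and
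$$M_j(t)=\frac1\mu\,\#\{\text{counted orders sent to } j\text{ by time } t\}-\int_0^ta_j(u)\,du .$$
These are martingales with no common jumps. Their jumps have size $1/\mu$, and their predictable quadratic variations grow at rate at most $2/\mu$. Let $\bar M=\frac1m\sum_jM_j$. Define $Z$ by $Z(0)=0$ and
$$dZ_j=-(LZ)_j\,dt+dM_j-d\bar M,$$
except that $Z$ is *reset* to zero whenever $\|Z\|_\infty$ reaches or exceeds $h$.

Between resets, each coordinate moves at speed at most $3$ and jumps by at most $1/\mu$. So there are finitely many resets in finite time, and a reset changes each coordinate by at most $2h$.

**Step 1: resets are rare.** Let $T=16h/\varepsilon_0$. We claim that, given the history up to a reset, the next reset comes within time $T$ with probability at most $1/2$.

Measure time from the given reset. Until the next one, $Z$ agrees with
$$Z^\circ(t)=\int_0^tH_{t-u}\,dM(u),\qquad H_u=e^{-uL}-\tfrac1m\mathbf 1\mathbf 1^{\top}.$$
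The entries of $H_u$ lie in $[-1,1]$. For fixed $t$, the coordinate $Z^\circ_j(t)$ is thus the final value of a martingale with jumps at most $1/\mu$. Its predictable quadratic variation is at most
$$\frac2\mu\int_0^\infty\sum_iH_u(j,i)^2\,du=\frac2\mu\int_0^\infty H_{2u}(j,j)\,du=\frac{L^+_{jj}}\mu\le\frac R\mu .$$
Here $L^+$ is the pseudoinverse. The last step holds by convexity of $v\mapsto v^\top L^+v$, since $e_j-\frac1m\mathbf 1$ is the average of the vectors $e_j-e_i$.

Freedman's inequality [Fre75, vdG95] says that a martingale with jumps at most $c$ and predictable quadratic variation at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2cx/3))$. With $y=\mu hm/\varepsilon_0\ge8$, condition (3) gives
$$\Pr\big[|Z_j^\circ(t)|\ge h/2\big]\le2\exp\Big(-\frac{\mu h^2}{8(R+h)}\Big)\le2y^{-9}.$$

Cover $[0,T]$ by at most $2T/\eta=2^{13}y^2$ consecutive intervals of length $\eta=1/(16\mu^2m^2T)\le1/\mu$. Consider two bad events.

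- $\|Z^\circ\|_\infty\ge h/2$ at the start of some interval. This has probability at most $2^{14}y^{-6}\le1/4$, since $m\le y$.
- Some interval contains two counted orders. Counted orders arrive at rate at most $2\mu m$, so this has probability at most $(2T/\eta)(2\mu m\eta)^2/2=1/4$.

If neither occurs, then $\|Z\|_\infty<h/2+1/\mu+3\eta\le h$ throughout $[0,T]$. This proves the claim.

**Step 2: a maximum principle.** Let $Y_j=\beta_j-Z_j-\bar M$ and $U=\max_jY_j$, and put
$$X=U+\bar M=\max_j(\beta_j-Z_j).$$
We examine each way in which $U$ might change.

- A counted order leaves $Y$ unchanged, apart from any reset that it triggers.
- An uncounted order sent to $j$ raises $Y_j$ by $1/\mu$. Just before it, $\lambda_j(\beta)>2\ge\lambda_j(Z-e_j/\mu)$. By (1), some $i\ne j$ has $Y_i>Y_j+1/\mu$. So $U$ is unchanged.
- A reset raises $U$ by at most $2h$.
- Between these events, $Y_j'=-\mathbf 1\{\beta_j>0\}+a_j+(LZ)_j$. Suppose $X>h$, and let $j$ be any maximizer of $Y$. Then $\beta_j=X+Z_j>0$, and $a_j\le\lambda_j(\beta)\le\lambda_j(Z)$ by (1). Now (2) gives $Y_j'\le-\varepsilon_0$. Thus $U'\le-\varepsilon_0$ at almost every time when $X>h$.

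Let $K(u,t]$ be the number of resets in $(u,t]$. Since $X(0)=0$, we can look back to the last time when $X\le h$. This gives $X(t)\le h+V_1(t)+V_2(t)$, where
$$V_1(t)=\sup_{0\le u\le t}\Big\{\bar M(t)-\bar M(u)-\frac{\varepsilon_0}2(t-u)\Big\},$$
$$V_2(t)=\sup_{0\le u\le t}\Big\{2hK(u,t]-\frac{\varepsilon_0}2(t-u)\Big\}.$$
Consequently $\max_j\beta_j\le2h+V_1+V_2$.

**Step 3: expectations.** The process $V_1$ is $\bar M(t)-\varepsilon_0t/2$ reflected at zero. Its jumps are upward, have size $1/(\mu m)$, and occur at rate at most $2\mu m$. So $V_1^2$ has drift at most $-\varepsilon_0V_1+2/(\mu m)$, and $\langle V_1\rangle\le2/(\varepsilon_0\mu m)$.

Next let $G$ be the number of resets in a fixed window of length $T$. Given the history before the window, Step 1 gives $\Pr[G>i]\le2^{-i}$, and hence $\mathbb E(3/2)^G\le3$. So $K_n=K(t-nT,t]$ satisfies $\mathbb E(3/2)^{K_n}\le3^n$. Because $\varepsilon_0T/2=8h$, we have
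$$V_2(t)\le2h\sup_{n\ge1}\{K_n-4(n-1)\}.$$
Moreover,
$$\sum_{n\ge1}\mathbb E(3/2)^{K_n-4(n-1)}\le3\sum_{n\ge1}(16/27)^{n-1}=\frac{81}{11}<(3/2)^5 .$$
Jensen's inequality gives $\mathbb EV_2(t)\le10h$, which completes the proof. ∎

## 4 Interleaved Regionalization

In this section we prove Theorem 2.5 by building regions that satisfy (2). Set
$$s=\max\{20\Delta,\;C_2\Lambda^2/\mu\},\qquad h=C_1\Lambda\sqrt{s/\mu},\qquad b=4h,\qquad a=\frac s{1000A}.$$
The constant $C_1$ is chosen at the end. Since $h/s\le C_1/\sqrt{C_2}$, we can then choose $C_2$ so that $b\le a$. The implicit constants in the construction will not depend on $C_1$ or $C_2$. Once these two are fixed, $s=\Theta(S)$.

Two cases are immediate.

- If $\varepsilon<1/(\mu k^2)$, then $P>k$, and one region has delay $O(P)$ by Lemma 3.2.
- If $N<6As$, then $k=O(s^2)$. Make each territory a region. Each FC is then an M/D/1 queue with mean wait at most $1/(2\varepsilon\mu)=O(s^2P)$.

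We assume from now on that $\varepsilon\ge1/(\mu k^2)$ and $N\ge6As$.

### 4.1 Partitioning the FCs

Cut $Q$ into equal square *blocks* of side $B\in[6As,12As]$, and let $r=\lceil7As^2\rceil$.

**Lemma 4.1.** The FCs can be colored with $r$ colors so that every color appears in every block, and FCs of the same color are more than $s$ apart.

*Proof.* The FCs within distance $s$ of a point have their territories in a disk of radius $1.05s$. Each territory has mass at least $1/2$, so there are at most $2A\pi(1.05s)^2\le r$ such FCs.

In each block, the concentric square of side $B-2s-2\Delta\ge3.9As$ has demand at least $15As^2\ge r$. This demand belongs to FCs in the concentric square of side $B-2s$, so that square contains at least $r$ FCs. Give $r$ of them distinct colors. FCs chosen in different blocks are at least $2s$ apart.

Color the remaining FCs one at a time. Each has at most $r-1$ other FCs within distance $s$, so a color is always available. ∎

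The color classes $\mathcal F_1,\dots,\mathcal F_r$ are the FC sets of our regions. On each class we use a Gabriel graph [GS69] with a margin. Join $j,j'\in\mathcal F_q$ by an edge if $|j-j'|\le3B$ and
$$|i-j|^2+|i-j'|^2\ge|j-j'|^2+s^2/2\quad\text{for every other } i\in\mathcal F_q.\tag{4}$$

**Lemma 4.2.** This graph is connected and has maximum degree $O(1)$. With unit conductances, all its effective resistances are $O(\log k)$.

*Proof.* The degree bound follows from the separation of the class.

We claim that two FCs of the class at distance $d\le3B$ are joined by a path with at most $2d^2/s^2-1$ edges. Use induction over the finitely many values of $d$. If the pair is an edge, the claim holds because $d>s$. Otherwise some $i$ violates (4), so its distances to the pair satisfy $d_1^2+d_2^2<d^2+s^2/2$. Both distances exceed $s$, so both are less than $d$. By induction, the two paths through $i$ have at most $2(d_1^2+d_2^2)/s^2-2<2d^2/s^2-1$ edges in total.

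Choose one representative of the class in each block. By the claim, paths with $O(1)$ edges join the representatives of adjacent blocks, and join every FC to its own representative. Each path stays within $O(s)$ of its block. So each edge lies on $O(1)$ of the paths between representatives.

Between any two vertices of an $n\times n$ grid there is a unit flow of energy $O(\log n)$ [CRR+89]. Routing this flow along our paths increases its energy by only a constant factor. Effective resistance is the least energy of a unit flow, so the lemma follows. ∎

### 4.2 Partitioning the Demand

We first split $\rho$ fractionally into densities $\rho_1,\dots,\rho_r$, and round to a partition afterwards. Let $\kappa=c/s$ for a small constant $c>0$. Throughout, $z$ has entries in $[-2h,2h]$, so any two entries differ by at most $b$.

**Shared demand.** The next lemma turns each edge into a resistor of conductance $\kappa$.

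**Lemma 4.3.** For each edge $e=jj'$ there is a density $\sigma_e\le2\kappa/a$ of mass $2\kappa b$, supported in $Q$ within $2a$ of the midpoint of $e$, with the following property. When this demand chooses among the FCs of the class under any such $z$, mass $\kappa(b+z_{j'}-z_j)$ goes to $j$ and the rest goes to $j'$.

*Proof.* Let $d=|j-j'|$. Use coordinates $x=(p,y)$ in which $j=(-d/2,0)$ and $j'=(d/2,0)$, and consider the rectangle $|p|\le a$, $0\le y\le a$.

We can orient the $y$-axis so that this rectangle lies in $Q$. Indeed, suppose by symmetry that $e$ is at least as close to horizontal as to vertical. Its midpoint is then at least $s/3$ from the left and right sides of $Q$. Put the rectangle on the side of $e$ that faces the farther of the top and bottom sides.

By (4) and the parallelogram law, any other FC of the class is at distance at least
$$\tfrac12\sqrt{d^2+s^2}\ \ge\ \frac d2+\frac{s^2}{5d}\ >\ \frac d2+5a$$
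from the midpoint, where we used $s<d\le36As$. From any point of the rectangle, that FC is therefore farther than $j$ and $j'$ by more than $a\ge b$. It is never chosen.

Let $g(x)=|x-j|-|x-j'|$. On the rectangle, $g(0,y)=0$ and $1\le\partial_pg\le2$. Define
$$\sigma_e=\frac\kappa a\,\partial_pg\cdot\mathbf 1\{|g|\le b\}$$
on the rectangle, and zero elsewhere. For each $y$, the function $g$ increases through all of $[-b,b]$. By a change of variables, the image of $\sigma_e$ under $g$ has constant density $\kappa$ on $[-b,b]$. Apart from ties, a point chooses $j$ exactly when $g<z_{j'}-z_j$. ∎

**Home demand.** The shared demand is taken from the territories of other FCs, and we must restore their loads exactly. We do this by a chain of short handovers, so that no FC acquires demand far from itself.

**Lemma 4.4.** If $c$ is small enough, there are nonnegative densities $(\omega_j)_{j\in\mathcal F}$ with
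$$\rho=\sum_j\omega_j+\sum_e\sigma_e,$$
where $e$ ranges over the edges of all classes, such that:

1. $\omega_j$ has mass $1-\varepsilon-\kappa b\deg(j)$;
2. $\omega_j$ is supported within $0.35s$ of $j$;
3. $\sum_j\omega_j(Q_j)\ge\rho(Q)-O(\kappa bk)$.

*Proof.* For each edge $e$ and each endpoint $j$, choose points $x_0,\dots,x_n$ along the segment from the midpoint of $e$ to $j$. Take consecutive points at most $s/10$ apart, with $n=O(1)$. Define a *chain* of densities, called *pieces*, each of mass $\kappa b$:

- $\pi^0=\sigma_e/2$;
- for $1\le l\le n$, $\pi^l$ is uniform on the points of $Q$ within $s/10$ of $x_l$;
- $\pi^{n+1}=\kappa b\,\rho\,\mathbf 1_{Q_j}/(1-\varepsilon)$.

Any point in the support of $\pi^l$ is within $3s/10$ of any point in the support of $\pi^{l+1}$.

Let $\Pi$ be the sum of all pieces of all chains. We check that $\Pi\le\rho$. The pieces with $l\le n$ have density $O(\kappa/s)$, and a point lies in $O(1)$ of them per color. Their sum is therefore $O(r\kappa/s)=O(c)$, which is at most $\rho/2$ for small $c$. The final pieces sum to $O(\kappa b)\rho=O(c)\rho\le\rho/2$.

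Now compensate each FC $i$ for what it loses to one piece by giving it an equal mass of the next:
$$\omega_i=(\rho-\Pi)\mathbf 1_{Q_i}+\sum_{\text{chains}}\ \sum_{l=0}^n\frac{\pi^l(Q_i)}{\kappa b}\,\pi^{l+1}.$$
This hands out every piece except the pieces $\pi^0$, and those sum to $\sum_e\sigma_e$. This proves the decomposition of $\rho$.

The only uncompensated losses of $i$ are the final pieces of its own $\deg(i)$ chains, which gives property 1. Any demand handed to $i$ lies within $\Delta+3s/10\le0.35s$ of it, which gives property 2. Property 3 holds because $\Pi$ has mass $O(\kappa bk)$. ∎

### 4.3 Proof of the Main Theorem

*Proof of Theorem 2.5.* Let $\rho_q$ be the sum of the densities $\omega_j$ and $\sigma_e$ over the FCs and edges of color $q$. It has mass $(1-\varepsilon)m_q$, where $m_q=|\mathcal F_q|$.

A point in the support of $\omega_j$ is closer to $j$ than to any other FC of that color, by at least $0.3s>b$. It therefore chooses $j$ under every $z$ in the cube. By Lemmas 4.3 and 4.4, the mass of $\rho_q$ that chooses $j$ is exactly
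$$1-\varepsilon-\kappa b\deg(j)+\sum_{j'\sim j}\kappa(b+z_{j'}-z_j)=1-\varepsilon-(Lz)_j,\tag{5}$$
where $L$ is the Laplacian with conductance $\kappa$ on each edge.

By property 3, all but $O(\kappa bk)$ of the demand keeps its planned FC. The rest is within $O(s)$ of an FC of its color. Since $\kappa bs=O(h)$,
$$\frac1{\rho(Q)}\sum_q\int\operatorname{dist}(x,\mathcal F_q)\,\rho_q(x)\,dx\le\operatorname{cost}(\text{plan})+O(h).\tag{6}$$

*Rounding.* Cut $Q$ into small squares of side $\xi$. Cut each small square into $r$ vertical strips, so that the $\rho$-mass of strip $q$ equals the $\rho_q$-mass of the square. Give strip $q$ to region $q$.

For $z$ in the cube, the points indifferent between two FCs of one color form a line or a branch of a hyperbola. Each such curve meets $O(N/\xi)$ small squares. On a square that meets none of the curves, the greedy choice is constant. So rounding changes (5) by $O(k^2N\xi)$, uniformly in $z$, and it changes (6) by at most $2\xi$. For small enough $\xi$, bound (6) still holds and each region satisfies (2) with $\varepsilon_0=\varepsilon/2$.

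*Parameters.* Lemma 4.2 gives $R=O(s\log k)$, so $R+h=O(s\Lambda)$. Since $h\le s\le N$ and $\varepsilon\ge1/(\mu k^2)$, we have $\ln(\mu hm_q/\varepsilon_0)=O(\Lambda)$. On the other hand, $\mu h^2=C_1^2\Lambda^2s$ and $\mu h\ge C_1$. So (3) holds when $C_1$ is large enough.

*Delay.* An order at $x$ in region $q$ has delay at most $\operatorname{dist}(x,\mathcal F_q)+\max_{j\in\mathcal F_q}\beta_j$. Region $q$ receives a fraction $m_q/k$ of all orders. By (6) and Theorem 3.3, the delay is at most
$$\operatorname{cost}(\text{plan})+O(h)+\sum_q\frac{m_q}k\cdot\frac4{\varepsilon\mu m_q}=\operatorname{cost}(\text{plan})+O(h)+4rP .$$
As $r=O(S^2)$ and $h=O(\Lambda\sqrt{S/\mu})$, this is the stated bound. ∎

## 5 Compact Regionalization

We now prove Theorem 2.7. Its last row follows from Proposition 2.4 and Corollary 2.6. In this section, constants may also depend on $\Delta$ and $\alpha$.

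### 5.1 Upper Bounds

**One region.** Lemma 3.2 gives delay $O(\sqrt k+P)$. For a second bound, note that
$$\sum_j\lambda_j(\beta)\beta_j\le\int\delta\rho\le(1-\varepsilon)\sum_j(\Delta+\beta_j).$$
So $\sum_j\beta_j^2$ has drift at most $2k\Delta+k/\mu-2\varepsilon\sum_j\beta_j$. Thus $\langle\sum_j\beta_j\rangle=O(k/\varepsilon)$, and the delay is $O(1/\varepsilon)$.

**One FC per region.** Using the territories as regions gives delay at most $\Delta+1/(2\varepsilon\mu)$.

**Compact regions.** Let $\ell=\max\{4\Delta,(\varepsilon\mu)^{-1/3}\}$. If $N<\ell$, use one region, which has delay $O(\ell+P)$.

Otherwise, cut $Q$ into equal blocks of side $B\in[\ell,2\ell]$. Form a region from the FCs of each block and their territories. Its demand set contains a disk of radius $B/4$, and the whole region has diameter at most $2B$. So it is $8$-compact and has $\Omega(B^2)$ FCs. Lemma 3.2 bounds its delay by $O(B+1/(\varepsilon\mu B^2))=O(\ell)$.

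### 5.2 Difficult Examples

We show that small regions suffer from fluctuations and large ones from imbalance.

**Lemma 5.1.** Tile $Q$ by squares of side $\ell$. For every $\alpha$-compact regionalization, at least one of the following holds, where $c_0>0$ depends only on $A$ and $\alpha$:

1. the delay is at least $c_0/(\varepsilon\mu\ell^2)-1/2$;
2. at least a $c_0$ fraction of the tiles each lie inside a single demand set.

*Proof.* Call a region *large* if its demand set has diameter $D\ge4\alpha\ell$. Such a set contains a disk of radius $D/\alpha$, and hence contains every tile that meets the concentric disk of half that radius. These tiles have total area at least $\pi D^2/(4\alpha^2)$, while the demand of the region is at most $A\pi D^2$. So if the large regions hold half of the demand, the second alternative holds.

Otherwise the small regions hold half of the demand, and each has demand $d_q\le d_{\max}=16\pi A\alpha^2\ell^2$. Let $g_q$ be the number of FCs of region $q$ minus its demand. By Lemma 3.1, we may assume that $g_q>0$ for every region with positive demand. Since $\sum_qg_q=\varepsilon k$, Cauchy–Schwarz gives
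$$\sum_{q\text{ small}}\frac{d_q}{g_q}\ \ge\ \frac{\big(\sum_{q\text{ small}}\sqrt{d_q}\big)^2}{\varepsilon k}\ \ge\ \frac{\rho(Q)^2}{4d_{\max}\,\varepsilon k}.$$
Lemma 3.1 now gives the first alternative. ∎

To measure imbalance, define
$$I(f)=\int_Qf\rho-\sum_{j\in\mathcal F}f(j).$$
On 1-Lipschitz functions $f\ge0$, this is the dual objective of the assignment problem. The next lemma is a local, dynamic counterpart of the characterization in [HRS26]. It says that the delays must certify almost as much imbalance as any test function inside a region.

**Lemma 5.2.** Let $\psi\ge0$ be 1-Lipschitz on the plane, with $\{\psi>0\}$ inside the demand set of one region. Let $k_\psi$ be the number of FCs in $\{\psi>0\}$. Extend $\delta$ to the plane using the FCs of that region. Then, as the horizon grows,
$$\big\langle I(\min\{\psi,\delta\})\big\rangle\ge I(\psi)-k_\psi/\mu-o(1).$$

*Proof.* For each FC $j$ of the region, let $v_j=(\psi(j)-\beta_j)_+$. If $\psi(j)>0$, consider $\Phi_j=\frac12(\psi(j)+1/\mu-\beta_j)_+^2$. Processing raises $\Phi_j$ at rate at most $v_j+1/\mu$, and an order sent to $j$ lowers it by at least $v_j/\mu$. Summing the drift inequalities gives
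$$\Big\langle\sum_j\lambda_j(\beta)v_j-\sum_jv_j\Big\rangle\le k_\psi/\mu+o(1).$$

Let $v=(\psi-\delta)_+$. If an order at $x$ chooses $j$, then $v_j\ge(\psi(x)-|x-j|-\beta_j)_+=v(x)$. Hence $\sum_j\lambda_j(\beta)v_j\ge\int v\rho$. Also $\delta(j)\le\beta_j$ for each FC of the region, so $\sum_jv_j\le\sum_{j\in\mathcal F}v(j)$.

Therefore $\langle I(v)\rangle\le k_\psi/\mu+o(1)$. Since $v=\psi-\min\{\psi,\delta\}$ and $I$ is linear, the lemma follows. ∎

**The striped network.** Let $k=N^2$ with $N$ an integer, and put an FC at the center of each unit square. Choose $w$ with $60\le w\le1/\varepsilon$ and $N/(4w)$ an integer. Divide $Q$ into vertical stripes of width $2w$, with densities alternating between
$$(1-\varepsilon)(1+30/w)\qquad\text{and}\qquad(1-\varepsilon)(1-30/w).$$
Both values lie in $[1/3,3]$.

In each row of unit height, sweep from left to right and give mass $1-\varepsilon$ to each FC in turn. The cumulative mass, divided by $1-\varepsilon$, differs from the horizontal coordinate by at most $60$. So this plan has radius $61$.

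**Claim 5.3.** Tile the striped network by squares of side $4w$. If a tile lies inside one demand set, then $\langle\int_{\text{tile}}\delta\rho\rangle\ge w^3/2$ for all large horizons.

*Proof.* The tile contains an open disk of radius $w$ on which $\rho=1+\gamma$, with $\gamma\ge24/w$. Let $\psi(x)$ be the distance from $x$ to the complement of this disk, so that $\int\psi=\pi w^3/3$.

At most $4w^2$ unit squares meet the disk. Hence $k_\psi\le4w^2$, and every 1-Lipschitz $f$ that vanishes outside the disk satisfies $|I(f)-\gamma\int f|\le4w^2$. Apply this to $\psi$ and to $\min\{\psi,\delta\}$. Lemma 5.2 gives
$$\Big\langle\int\min\{\psi,\delta\}\Big\rangle\ge\frac\pi3w^3-\frac{12w^2}\gamma-o(1)\ge\Big(\frac\pi3-\frac12\Big)w^3-o(1).$$
Since $\rho\ge1$ on the disk and $\pi/3>1$, the claim follows. ∎

*Proof of the lower bounds in Theorem 2.7.* Proposition 2.4 supplies the term $\Omega(1+P)$ in each row.

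*One region.* Let $w^*=\min\{N/4,1/\varepsilon\}$. If $w^*<120$, nothing more is needed. Otherwise choose $w\in[w^*/2,w^*]$ with $N/(4w)$ an integer. Claim 5.3 applies to every tile, so the delay is $\Omega(w)$.

*One FC per region.* The spare capacities $g_j$ sum to $\varepsilon k$, and we may assume they are positive. By convexity, $\sum_j(1-g_j)/g_j\ge(1-\varepsilon)k/\varepsilon$. Lemma 3.1 gives delay at least $1/(2\varepsilon\mu)-1/2$.

*Compact regions.* Let $w^*=(\varepsilon\mu)^{-1/3}\le1/\varepsilon$. If $w^*<120$, or if $w^*>N/4$ and hence $P\ge w^*/16$, then Proposition 2.4 suffices. Otherwise choose $w$ as above, and apply Lemma 5.1 with $\ell=4w$. The first alternative gives delay at least $c_0w/16-1/2$. The second gives delay $\Omega(w)$ by Claim 5.3. ∎

Randomly placed FCs are imbalanced at every scale, and the same two lemmas yield Theorem 2.8. The proof is in Appendix A.

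## 6 Conclusion

We have studied planar networks with identical FCs, demand density bounded above and below, and supply close to demand. In such networks the conflict between speed and pooling comes from the shape of the regions. Compact regions face a cube-root tradeoff in the worst case. A constant number of interleaved regions makes greedy fulfillment optimal up to a constant factor, provided each FC processes at least $\ln^2k$ orders per unit time.

Several questions remain. Is a constant factor possible when $\mu$ is bounded? Can the radius of the plan in Theorem 2.5 be replaced by its cost, so that a few long shipments do no harm? What is the true exponent in Theorem 2.8?

Our constants are large, and the construction needs an accurate demand density and a fine partition. Practical use would also call for unequal capacities, sparsely populated areas and multiple products. It would be useful to know how much of the gain survives under these conditions with only two or three interleaved regions.

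## References

- [AKT84] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
- [BHH+23] P. Berenbrink, L. Hintze, H. Hosseinpour, D. Kaaser and M. Rau. Dynamic averaging load balancing on arbitrary graphs. *ICALP*, 2023.
- [CRR+89] A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *STOC*, 1989.
- [Fre75] D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
- [FS78] G. Foschini and J. Salz. A basic dynamic routing problem and diffusion. *IEEE Transactions on Communications* 26, 1978.
- [GS69] K. R. Gabriel and R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology* 18, 1969.
- [GST25] N. Grover, X. Si and A. Toriello. The fulfillment regionalization problem. *Optimization Online*, 2025.
- [GTS15] N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics* 67, 2015.
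- [HMO21] M. Huesmann, F. Mattesini and F. Otto. There is no stationary cyclically monotone Poisson matching in 2d. arXiv:2109.13590.
- [HRS26] D. Hathcock, R. Ravi and A. Sinha. Improved speed via regional fulfillment. arXiv:2605.14079.
- [HYY25] S. He, Y. Yang and Y. Yu. Randomized routing to remote queues. arXiv:2505.04942.
- [JG95] W. Jordan and S. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science* 41, 1995.
- [Kra26] D. Kraizberg. Dynamic averaging on regular graphs. arXiv:2607.00966.
- [LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [LS89] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
- [NP92] D. Nualart and E. Pardoux. White noise driven quasilinear SPDEs with reflection. *Probability Theory and Related Fields* 93, 1992.
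- [Oke26] O. Okechukwu. Local decisions, diffusive influence, and lower bounds for graphical balanced allocation. arXiv:2609.38726.
- [PF24] F. Paganini and A. Ferragut. Dynamics and optimization in spatially distributed electrical vehicle charging. arXiv:2404.01259.
- [SAA+26] A. Sinha, J. Agte, R. Allgor et al. Regionalize and scale: Amazon's fulfillment network design for faster and cheaper delivery. *INFORMS Journal on Applied Analytics*, 2026.
- [TX17] J. Tsitsiklis and K. Xu. Flexible queueing architectures. *Operations Research* 65, 2017.
- [vdG95] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* 23, 1995.

## A Omitted Proof from Section 5.2

We use four known facts.

- **(F1)** Take $n$ independent uniform points in the unit square. With probability tending to one, the square has a partition into $n$ parts of equal area, each within $O(n^{-1/2}\log^{3/4}n)$ of its own point [LS89, GTS15].
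- **(F2)** The expected $W_1$ transportation distance between the empirical measure of these points and the uniform measure is $O(\sqrt{\ln(n+1)/n})$ [AKT84].
- **(F3)** Take a Poisson process of intensity one in a square of large side $\ell$. Let $\Gamma$ be the supremum of $\sum_j\zeta(j)$ over 1-Lipschitz functions $\zeta$ supported in the square with $\int\zeta=0$. Then $\mathbb E\Gamma=\Omega(\ell^2\sqrt{\ln\ell})$ [HMO21, Lemma 2.7].
- **(F4)** If adding a point changes a function of a Poisson process by at most $x$, its variance is at most $x^2$ times the expected number of points. This follows from the Poisson Poincaré inequality [LP17, Chapter 18].

*Proof of Theorem 2.8.* We write "whp" for an event about the FC locations whose probability tends to one. None of these events will depend on the regionalization.

Whp $|k/N^2-1|\le N^{-1/2}$, so we may take $A=3$. By (F1), whp there is a plan of radius $O(\log^{3/4}N)$. Theorem 2.5 then applies with $S=O(\log^2N)$, which proves part 2.

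For part 1, we may assume $\theta\le1$. Tile $Q$ by squares of side $\ell=\Theta(N^{\theta/3})$, and note that $|\rho-1|=O(1/\ell)$. The first alternative of Lemma 5.1 gives delay $\Omega(N^{\theta/3})$. So assume that a $c_0$ fraction of the tiles lie inside single demand sets.

*Most tiles are imbalanced.* Fix a tile $E$. By (F4), its variable $\Gamma$ has variance at most $\ell^4$. By (F3) and Chebyshev's inequality, whp some admissible $\zeta$ has $\sum_j\zeta(j)=\Omega(\ell^2\sqrt{\ln\ell})$.

Let $d_E$ be the distance to the complement of $E$. The sum $\sum_jd_E(j)$ has mean $\int d_E$ and variance at most $\ell^4$. So whp $|I(d_E)|=O(\ell^2(\ln\ell)^{1/4})$.

Call $E$ *good* if both events hold. Then $\psi_E=(d_E-\zeta)/2$ is nonnegative, is 1-Lipschitz, vanishes outside $E$, and satisfies $I(\psi_E)=\Omega(\ell^2\sqrt{\ln\ell})$. By Markov's inequality, whp at most a $c_0/2$ fraction of the tiles fail to be good.

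Let $f$ be the sum of the functions $\min\{\psi_E,\delta\}$ over the good tiles that lie inside single demand sets. The summands are nonnegative and are positive on disjoint sets, so $f$ is 1-Lipschitz. Also $0\le f\le\delta$ on $Q$. Summing Lemma 5.2 over these tiles costs a total error of at most $k/\mu+o(1)=O(N^2)$. For large $N$ and all large horizons, we obtain
$$\langle I(f)\rangle\ge c_1N^2\sqrt{\ln N},\qquad c_1=c_1(\alpha,\theta)>0.\tag{7}$$

*Small functions cannot certify this imbalance.* Cut $Q$ into cells of side $\ell'=\Theta(N^\eta)$, for a constant $0<\eta<1/2$ to be chosen. For a cell $C$ containing $n_C$ FCs, let
$$W_C=\sup_{g\ \text{1-Lipschitz}}\Big\{\frac{n_C}{\ell'^2}\int_Cg-\sum_{j\in\mathcal F\cap C}g(j)\Big\}.$$
By (F2) and scaling, $\mathbb EW_C=O(\ell'^2\sqrt{\ln\ell'})$. The variables $W_C$ are independent and satisfy $0\le W_C\le2\ell'n_C$. Their sum therefore has variance $O(N^2\ell'^4)=o(N^4)$. So whp
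$$\sum_CW_C\le C_3N^2\sqrt{\eta\ln N}$$
for an absolute constant $C_3$.

By Poisson tail bounds, whp every cell has $\rho-n_C/\ell'^2\le(\ln N)/\ell'$. On these events, every nonnegative 1-Lipschitz $g$ satisfies
$$I(g)\le C_3N^2\sqrt{\eta\ln N}+\frac{\ln N}{\ell'}\int_Qg .$$

Choose $\eta$ so that $C_3\sqrt\eta\le c_1/2$, and take $g=f$. Comparing with (7) gives
$$\Big\langle\int_Q\delta\Big\rangle\ge\Big\langle\int_Qf\Big\rangle\ge\frac{c_1N^2\ell'}{2\sqrt{\ln N}}.$$
The delay is thus $\Omega(N^\eta/\sqrt{\ln N})$. Any positive $c<\min\{\eta,\theta/3\}$ proves part 1. ∎
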